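\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}
\title{Heavy tail index estimation under random censoring: a Denjoy--Carleman criterion for improving the logarithmic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a tail $L(x)x^{-\alpha}$ satisfies $xL'(x)/L(x)=O(\log^{-\kappa}x)$, its index can be estimated at rate $\log^{-\kappa}n$, also under heavy tailed censoring. We determine how much smoothness of $L$ is needed to do better. Suppose that the $j$th derivative of $xL'(x)/L(x)$ with respect to $\log\log x$ is bounded by a constant times $M_j\log^{-\kappa}x$, where $(M_j)$ is log-convex, and that the independent censoring time has a tail bounded below by a power. Then the minimax $L_p$ risk is $o(\log^{-\kappa}n)$ if and only if $\sum_jM_{j-1}/M_j=\infty$, which is the Denjoy--Carleman condition for quasi-analyticity. When $M_{j-1}/M_j=O(1/j)$, the risk has exact order
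\[
\frac{1}{\log^{\kappa}n}\exp\Big(-\frac{2\kappa}{\pi}\sum_{j\leq\log n}\frac{M_{j-1}}{M_j}\Big).
\]
For such sequences we find the exact order under every censoring distribution that reaches the range where the bounds hold, including bounded ones. An explicit kernel estimator attains this order in $L_p$, and almost surely when it tends to zero. The estimator uses $(M_j)$ but neither $\kappa$ nor the censoring distribution, and we prove that its dependence on $(M_j)$ cannot be removed.
\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}
The tail index governs the extreme quantiles of a heavy tailed distribution, and in insurance and survival studies it often has to be estimated from right censored data. Beirlant et al.\ \cite{BGDF} and Einmahl et al.\ \cite{EFG} adapted Hill's estimator \cite{Hill} to this situation. Estimators built on the Kaplan--Meier and Nelson--Aalen processes are studied in \cite{BR,GNM,NGM}. Zhang, Liu, Pan and Politis \cite{ZLPP} considered a censored version of the estimator of Grama and Spokoiny \cite{GS}. They assumed that the slowly varying factors of the data and of the censoring time satisfy
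\begin{equation}
\Big|\frac{xL'(x)}{L(x)}\Big|=O\Big(\frac{1}{\log^\kappa x}\Big),
\label{old}
\end{equation}
and proved almost sure convergence and the $L_p$ rate $\log^{-\kappa}n$. Condition \eqref{old} covers the log gamma distribution and other tails with second order parameter zero, for which the error of Hill type estimators is dominated by bias.

It is natural to ask whether so slow a rate is forced. For complete data, Hall and Welsh \cite{HW} and Drees \cite{Drees} gave minimax lower bounds for classes that restrict only the size of the deviation from a Pareto tail; see \cite{CK,BT,LST} for adaptive estimation in such classes. Faster rates are usually obtained by modelling the deviation as a power of $x$ and subtracting it \cite{FH,BBWG}. A function satisfying \eqref{old}, however, need not have any leading term to subtract. What the usual examples do have is smoothness: the bound \eqref{old} survives differentiation with respect to $\log\log x$.

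In this paper we measure what such derivative bounds are worth. Finitely many of them never change the rate, and neither does Gevrey smoothness. Under heavy tailed censoring the rate improves exactly when the bounds define a quasi-analytic class. For example, if \eqref{old} holds for complex values of $\log x$ in a sector of half opening $\theta$, the rate $(\log n)^{-\kappa(1+2\theta/\pi)}$ is attainable, although no expansion of $L$ is assumed. Our main theorem gives the minimax risk up to constant factors. It requires no regularity of the censoring distribution and no regular variation of the sequence of bounds. As far as we know, the results are also new for uncensored data.

Several ideas come from earlier work. Kernel estimators of the tail index are due to Cs\"org\H{o}, Deheuvels and Mason \cite{CDM}, and kernel smoothing of the Nelson--Aalen estimator to Ramlau-Hansen \cite{RH}. Our kernel comes from a quadratic extremal problem of the kind used by Carleman \cite{Carleman}, and our lower bound combines the testing argument of \cite{HW} with the outer functions of Paley and Wiener \cite{PW}. Quantitative forms of quasi-analyticity were developed by Hirschman \cite{Hirschman}, Bang \cite{Bang}, and Nazarov, Sodin and Volberg \cite{NSV}. The constant $2/\pi$ occurs in Hirschman's work and in analytic continuation along a strip \cite{Trefethen}; see \cite{BG} for a related extrapolation problem. Theorem \ref{T_adapt} is a statistical counterpart of Mandelbrojt's decomposition of a smooth function into two quasi-analytic ones \cite{Mandelbrojt}.

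Section \ref{S_main} states the assumptions and results. Sections \ref{S_Lp} and \ref{S_as} treat $L_p$ and almost sure convergence, and section \ref{S_low} proves the lower bounds. Explicit rates and examples are in section \ref{S_ex}, and section \ref{S_con} concludes.

\subsection{Basic assumptions and main results\label{S_main}}
We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1_{X_i\leq Y_i}$ for $i=1,\dots,n$. Write $P_X(x)=\Prob(X\geq x)=L(x)x^{-\alpha}$, and define $P_Y$ and $P_Z=P_XP_Y$ in the same way. The target is the tail index $\gamma=1/\alpha$.

Fix $x_0\geq e$ and $\ell\in(0,1]$. We use the variables $t=\log x$ and $v=\log\log x$, and the grid
\[
v_k=\log\log x_0+k\ell,\qquad t_k=e^{v_k},\qquad x_k=e^{t_k},\qquad k=0,1,\dots
\]
The function $P_X$ is assumed positive and continuously differentiable on $[x_0,\infty)$. The local index $a$ and its deviation $\varepsilon$ from $\alpha$ are
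\begin{equation}
a(v)=-\frac{xP_X'(x)}{P_X(x)},\qquad \varepsilon(v)=a(v)-\alpha=-\frac{xL'(x)}{L(x)},\qquad x=\exp(e^v).
\end{equation}

The size of $\varepsilon$ is described by a function $w:[1,\infty)\to(0,\infty)$ that is nonincreasing, tends to $0$, and is such that $t^\kappa w(t)$ is nondecreasing for some $\kappa>0$. The main example is $w(t)=At^{-\kappa}$. In general,
\begin{equation}
w(e^v)\leq w(e^{v'})\,e^{\kappa|v-v'|},\qquad v,v'\geq0.
\label{wreg}
\end{equation}
Smoothness is described by numbers $\mu_1\geq\mu_2\geq\dots\geq0$. Put $M_0=1$ and $M_j=1/(\mu_1\cdots\mu_j)\in(0,\infty]$. Thus $M=(M_j)$ is log-convex, and $\mu_j=M_{j-1}/M_j$ as long as $M_{j-1}$ is finite.

\medskip
Assumption A1: The sequences $(X_i)$ and $(Y_i)$ are i.i.d.\ and independent of each other, and $P_Y(x_1)\geq p_1>0$. Otherwise the distribution of $Y$ is arbitrary, and $Y=\infty$ is allowed.

\medskip
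Assumption A2: For each $j\geq0$ with $M_j<\infty$, the function $\varepsilon$ has $j$ continuous derivatives and
\begin{equation}
|\varepsilon^{(j)}(v)|\leq M_j\,w(e^v),\qquad v\geq v_0.
\end{equation}

Assumption A3: $P_X(x_0)\geq p_0$ and $\alpha_0\leq\alpha\leq\alpha_1$, where $p_0\in(0,1]$ and $0<\alpha_0<\alpha_1$ are fixed.

\medskip
Assumption A4: There is $b\geq1$ such that $j\mu_j\leq b$ for all $j$.

\medskip
We denote by $\mathcal F(M,w)$ the set of distributions of $X$ satisfying A2 and A3. The choice $\mu_j\equiv0$, $w(t)=At^{-\kappa}$ corresponds to \eqref{old}. Assumption A4 says that A2 is no stronger than the Cauchy estimates in some strip. It holds automatically if $\sum_j\mu_j<\infty$. The minimax risk over a class $\mathcal F$ is
\[
\mathcal R_{n,p}(\mathcal F)=\inf_{\widetilde\gamma_n}\sup_{\mathcal F}\|\widetilde\gamma_n-\gamma\|_p,
\]
where $\|\cdot\|_p=(\mathbf E|\cdot|^p)^{1/p}$. The infimum includes estimators that depend on $\mathcal F$ and on $P_Y$. Table \ref{Tab_not} collects the notation.

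\begin{table}[ht]
\centering
\caption{Notation}
\label{Tab_not}
\begin{tabular}{ll}
\hline\hline
Symbol & Meaning\\
\hline
$a(v)$, $\varepsilon(v)$ & Local index and its deviation from $\alpha$, at $v=\log\log x$\\
$w$, $M_j$, $\mu_j$ & Size and smoothness bounds in A2\\
$(x_k,x_{k+1}]$ & The $k$th window, of length $\ell$ in the variable $v$\\
$R(x)$, $R_k$ & Number of $i\leq n$ with $Z_i\geq x$, and $R_k=R(x_{k+1})$\\
$V(q)$, $H_n$ & Denjoy--Carleman sum and horizon, see definition \ref{D_H}\\
$K_J$ & Kernel that uses $J$ derivative bounds, see definition \ref{D_K}\\
\hline\hline
\end{tabular}
\end{table}

\begin{definition}[Horizon]
For $q\geq0$ and $n\geq x_1/p_1$, put
\begin{equation}
V(q)=\frac2\pi\sum_{1\leq j\leq q}\mu_j,\qquad
H_n=\sup_{x\geq x_1,\ nP_Y(x)\geq x}\ (\log x)\exp V\Big(\log\frac{nP_Y(x)}{x}\Big).
\label{horizon}
\end{equation}
\label{D_H}
\end{definition}
The factor $\log x$ is the position of a window, and the argument of $V$ plays the role of the logarithm of the number at risk there. That many derivative bounds can be used, and the $j$th one multiplies the horizon by $\exp(2\mu_j/\pi)$.

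The next two definitions assume A4. They contain a constant $s>0$, depending only on $b$, and a constant $C_1\geq1$, depending only on $b$ and $\ell$. Both are fixed in section \ref{S_Lp}.

\begin{definition}[Kernel]
Let $J\geq0$ be an integer. If $M_J=\infty$, let $K_J=K_{J'}$, where $J'$ is the last index with $M_{J'}<\infty$. If $M_J<\infty$ and $V(J)\leq s+1$, let $K_J=1/\ell$.

In the remaining case put $m_j=(j+1)M_j$, $U=V(J)-s$ and $\phi(v)=e^{-(v-U)^2}$. Let $Q$ be the real polynomial of degree $J$ with $Q(0)=1$, all zeros in $\Real z<0$, and
\begin{equation}
Q(z)Q(-z)=\sum_{j=0}^J\frac{(-z^2)^j}{m_j^2}.
\label{factor}
\end{equation}
It exists because the right side is real, even, and positive on the imaginary axis. Let $u$ solve $Q(d/dv)u=e^{-v}$ with $u(0)=\dots=u^{(J-1)}(0)=0$. Define a functional $T$ and its coefficients $c_i$ by
\begin{equation}
T(f)=\frac{e^U}{Q(1)}\sum_{j=1}^J\frac1{m_j^2}\sum_{i=0}^{j-1}(-1)^i(f\phi)^{(j-1-i)}(0)\,u^{(j+i)}(0)=\sum_{i=0}^{J-1}c_if^{(i)}(0).
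\label{defT}
\end{equation}
With $B$ the probability density on $[0,\ell]$ proportional to $v^J(\ell-v)^J$, put
\begin{equation}
K_J=\frac1{c_0}\sum_{i=0}^{J-1}(-1)^ic_iB^{(i)}.
\end{equation}
\label{D_K}
\end{definition}
We show below that $c_0\geq1/2$, so the kernel is well defined.

\begin{definition}[Estimator for the tail index]
Call window $k$ admissible if $R_k\geq\exp\sqrt{t_k}$. For such a window put
\[
J_k=\Big\lfloor\frac{\log R_k}{8C_1}\Big\rfloor,\qquad \widehat H_k=t_k\exp V(J_k),
\]
and
\begin{equation}
\widehat\alpha_k=\sum_{i:\ x_k<Z_i\leq x_{k+1}}\frac{\delta_i\,K_{J_k}(\log\log Z_i-v_k)}{R(Z_i)\log Z_i}.
\end{equation}
Let $\widehat k$ be the first admissible window that maximizes $\widehat H_k$, and define $\widehat\gamma_n=1/\max(\widehat\alpha_{\widehat k},\alpha_0)$. If no window is admissible, let $\widehat\gamma_n=1/\alpha_0$.
\label{D_est}
\end{definition}
The estimator depends on $M,b,x_0,\ell$ and $\alpha_0$, and not on $w$ or $P_Y$. From now on $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise, they depend only on $M,b,w,x_0,\ell,p_0,p_1,\alpha_0,\alpha_1$. In particular they do not depend on $n$ or on the censoring distribution.

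\begin{theorem}
Suppose A1 and A4. For every $p\geq1$ and $n\geq x_1/p_1$,
\begin{equation}
c\,w(H_n)\leq\mathcal R_{n,p}(\mathcal F(M,w))\leq\sup_{\mathcal F(M,w)}\|\widehat\gamma_n-\gamma\|_p\leq C\,w(H_n),
\end{equation}
where $C$ may also depend on $p$.
\label{T_Lp}
\end{theorem}

The same order holds almost surely, and no estimator achieves a smaller order at every fixed distribution.

\begin{theorem}
Suppose A1, A4 and $H_n\to\infty$. For every distribution in $\mathcal F(M,w)$,
\begin{equation}
\limsup_{n\to\infty}\frac{|\widehat\gamma_n-\gamma|}{w(H_n)}\leq C\quad\text{almost surely}.
\label{as_up}
\end{equation}
Conversely, for every sequence of estimators $\widetilde\gamma_n$ there is one distribution in $\mathcal F(M,w)$ under which
\begin{equation}
\limsup_{n\to\infty}\Prob\big(|\widetilde\gamma_n-\gamma|\geq c\,w(H_n)\big)\geq\frac14.
\label{as_low}
\end{equation}
\label{T_as}
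\end{theorem}

The next theorem answers the question of the introduction. Its two equivalences do not need A4. Part (i) includes uncensored data and the censoring distributions of \cite{ZLPP}. The symbol $\asymp$ means that the ratio is bounded above and away from zero as $n\to\infty$, for a fixed censoring distribution.

\begin{theorem}
Suppose A1, let $w(t)=At^{-\kappa}$ and $p\geq1$, and write $\mathcal R_n=\mathcal R_{n,p}(\mathcal F(M,w))$.

(i) Suppose $P_Y(x)\geq x^{-\beta}$ for some $\beta>0$ and all large $x$. Then $\mathcal R_n=o(\log^{-\kappa}n)$ if and only if $\sum_j\mu_j=\infty$. Under A4,
\begin{equation}
\mathcal R_n\asymp\frac1{\log^\kappa n}\exp\Big(-\frac{2\kappa}\pi\sum_{j\leq\log n}\mu_j\Big).
\label{mainrate}
\end{equation}

(ii) Suppose $Y$ is bounded. Then $\mathcal R_n\to0$ if and only if $\sum_j\mu_j=\infty$. Under A4, formula \eqref{mainrate} holds without the factor $1/\log^\kappa n$.
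\label{T_DC}
\end{theorem}

Finally, it is not enough to know that the class is quasi-analytic. Let $M^0$ be the sequence with $\mu_j\equiv0$, which imposes no bound on derivatives of $\varepsilon$.

\begin{theorem}
There are two sequences $M$ and $M'$ satisfying A4, with $\sum_j\mu_j=\sum_j\mu_j'=\infty$, such that for every $w$ as above, every $p\geq1$ and every censoring distribution satisfying A1,
\begin{equation}
\mathcal R_{n,p}\big(\mathcal F(M,w)\cup\mathcal F(M',w)\big)\asymp\mathcal R_{n,p}\big(\mathcal F(M^0,w)\big).
\end{equation}
In the setting of theorem \ref{T_DC}(i), each of the two classes therefore admits maximal risk $o(\log^{-\kappa}n)$, but no estimator achieves this on both.
\label{T_adapt}
\end{theorem}

\section{$L_p$ convergence of the kernel statistic\label{S_Lp}}
Assumption A4 is in force in sections \ref{S_Lp} to \ref{S_low}. Comparison with the harmonic series gives
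\begin{equation}
V(q')\leq V(q)+2b+b\log\frac{1+q'}{1+q},\qquad q'\geq q\geq0.
\label{Vreg}
\end{equation}
The first lemma shows that a Gaussian factor localizes a function while keeping the same sequence $M$. This matters, because replacing $M_j$ by $2^jM_j$ would change the rate.

\begin{lemma}
Let $U$ be real, $\phi(v)=e^{-(v-U)^2}$ and $M_J<\infty$. If $|f^{(j)}(v)|\leq M_jh(v)$ for $0\leq j\leq J$, then for these $j$
\begin{equation}
|(f\phi)^{(j)}(v)|\leq2e^{12b^2}M_j\,h(v)\,e^{-(v-U)^2/2}.
\end{equation}
\label{L_prod}
\end{lemma}
\begin{proof}
For $d=v-U$ and $|z|=2b$ we have $-\Real(d+z)^2\leq-d^2+4b|d|+4b^2\leq-d^2/2+12b^2$. Cauchy's estimate gives $|\phi^{(i)}(v)|\leq i!\,(2b)^{-i}e^{12b^2-d^2/2}$. By A4,
\[
\binom ji\,i!\,M_{j-i}=M_j\prod_{l=j-i+1}^j l\mu_l\leq M_jb^i.
\]
The claim follows from Leibniz' rule and $\sum_{i\geq0}2^{-i}=2$.
\end{proof}

The functional $T$ only involves derivatives at $0$. The second lemma shows that it nevertheless approximates a weighted integral of $f$ concentrated near the distant point $U$.

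\begin{lemma}
There is $C_0\geq1$, depending only on $b$, with the following property. In the last case of definition \ref{D_K}, let $f\in C^J[0,\infty)$ satisfy $|f^{(j)}|\leq M_jh$ for $0\leq j\leq J$, where $h$ grows at most exponentially. Then
\begin{equation}
\Big|T(f)-\int_0^\infty f(v)e^{-(v-U)^2-(v-U)}dv\Big|\leq C_0e^{-s}\Big(\int_0^\infty h(v)^2e^{-(v-U)^2}dv\Big)^{1/2}.
\label{Tbound}
\end{equation}
\label{L_T}
\end{lemma}
\begin{proof}
We first bound $Q(1)$ from below. Let $\xi$ be real and let $j$ be the number of $i\leq J$ with $\mu_i|\xi|>1$. Then $j\leq b|\xi|$. Since $(\mu_i)$ is nonincreasing, \eqref{factor} gives
\[
\log|Q(\mathrm i\xi)|\geq\log\frac{|\xi|^j}{m_j}\geq\sum_{i=1}^J\log_+(\mu_i|\xi|)-\log(1+b|\xi|).
\]
For $\mu>0$,
\[
\frac1\pi\int_{\mathbb R}\frac{\log_+(\mu|\xi|)}{1+\xi^2}d\xi\geq\frac2\pi\int_{1/\mu}^\infty\log(\mu\xi)\,(\xi^{-2}-\xi^{-4})\,d\xi=\frac2\pi\Big(\mu-\frac{\mu^3}9\Big).
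\]
The polynomial $Q$ has no zero in $\Real z\geq0$, and $\sum_i\mu_i^3\leq2b^3$. Poisson's formula therefore yields
\begin{equation}
\log Q(1)=\frac1\pi\int_{\mathbb R}\frac{\log|Q(\mathrm i\xi)|}{1+\xi^2}d\xi\geq V(J)-C(b).
\label{Q1}
\end{equation}

The function $u$ and all its derivatives decay exponentially. For $j\leq J$, the Laplace transform of $u^{(j)}$ is $z^j/((z+1)Q(z))$. By Plancherel's theorem and \eqref{factor},
\begin{equation}
\sum_{j=0}^J\frac1{m_j^2}\int_0^\infty(u^{(j)})^2\,dv=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+\xi^2}=\frac12.
\label{Planch}
\end{equation}
Also $\sum_{j=0}^J(-1)^jm_j^{-2}u^{(2j)}=Q(-d/dv)e^{-v}=Q(1)e^{-v}$. Put $\psi=f\phi$. Integrating by parts $j$ times,
\[
\int_0^\infty\psi^{(j)}u^{(j)}dv=(-1)^j\int_0^\infty\psi\,u^{(2j)}dv-\sum_{i=0}^{j-1}(-1)^i\psi^{(j-1-i)}(0)\,u^{(j+i)}(0).
\]
Multiply by $e^U/(m_j^2Q(1))$ and sum over $j$. By \eqref{defT},
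\[
e^U\int_0^\infty\psi(v)e^{-v}dv-T(f)=\frac{e^U}{Q(1)}\sum_{j=0}^J\frac1{m_j^2}\int_0^\infty\psi^{(j)}u^{(j)}dv.
\]
By the Cauchy--Schwarz inequality, \eqref{Planch} and $\sum_j(j+1)^{-2}<2$, the last sum is at most $\max_{j\leq J}M_j^{-1}(\int_0^\infty(\psi^{(j)})^2)^{1/2}$ in absolute value. Lemma \ref{L_prod} bounds this maximum, and \eqref{Q1} gives $e^U/Q(1)\leq e^{C(b)-s}$.
\end{proof}

We now fix $s=\log(4C_0)$. Apply \eqref{Tbound} with $f=h=1$. The right side is at most $\pi^{1/4}/4<1/2$. Since $U\geq1$, the integral on the left is at least $\int_{-1}^0e^{-d^2-d}\,\mathrm dd\geq1$. Hence $c_0=T(1)\geq1/2$.

\begin{lemma}
There is $C_1\geq1$, depending only on $b$ and $\ell$, such that for every $J\geq0$
\begin{equation}
\int_0^\ell K_J\,dv=1,\qquad\sup_{[0,\ell]}\big(|K_J|+|K_J'|\big)\leq e^{C_1(J+1)}.
\label{Ksize}
\end{equation}
Suppose that, for all $j\leq J$ with $M_j<\infty$, a function $f$ on $[0,\infty)$ has $j$ continuous derivatives and $|f^{(j)}(v)|\leq M_je^{\kappa|v-V(J)|}$. Then
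\begin{equation}
\Big|\int_0^\ell K_Jf\,dv\Big|\leq C(b,\kappa).
\label{Kbias}
\end{equation}
\label{L_K}
\end{lemma}
\begin{proof}
Replacing $J$ by $J'$ does not change $V(J)$, so we may assume $M_J<\infty$. If $V(J)\leq s+1$, then $K_J=1/\ell$ and both claims are immediate.

In the remaining case let $\widetilde f(v)=\int_0^\ell B(r)f(v+r)dr$. The derivatives of $B$ of order less than $J$ vanish at $0$ and $\ell$. Thus $\widetilde f^{(i)}(0)=(-1)^i\int_0^\ell B^{(i)}f$ for $i<J$, and
\[
\int_0^\ell K_Jf\,dv=\frac{T(\widetilde f)}{c_0}.
\]
Taking $f=1$ gives $\int_0^\ell K_J=1$. For $f$ as in the lemma, $|\widetilde f^{(j)}|\leq M_jh$ with $h(v)=e^{\kappa(|v-U|+s+1)}$. Both integrals in \eqref{Tbound}, applied to $\widetilde f$, are then bounded by constants depending only on $b$ and $\kappa$. This proves \eqref{Kbias}.

It remains to bound the size of $K_J$. A polynomial $F$ of degree at most $d$ satisfies
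\begin{equation}
\sup_{[0,1]}|F^{(j)}|\leq j!\,6^d\sup_{[0,1]}|F|.
\label{poly}
\end{equation}
Indeed, Bernstein's inequality on ellipses bounds $|F|$ by $(3+\sqrt8)^d\sup_{[0,1]}|F|$ at complex points within distance $1$ of $[0,1]$, and Cauchy's estimate applies.

Let $\chi$ be the survival function of the beta distribution with parameters $(J+1,J+1)$. For $i<J$ put $f_i(v)=v^i\chi(v)$. Then $f_i\in C^J[0,\infty)$ and $T(f_i)=i!\,c_i$. On $[0,1]$ the function $f_i$ is a polynomial of degree at most $3J$ bounded by $1$, and it vanishes on $[1,\infty)$. Since $j!\leq b^jM_j$, inequality \eqref{poly} allows us to use lemma \ref{L_T} with the constant function $h=(216b)^J$. We obtain $i!\,|c_i|\leq C(216b)^J$ with an absolute constant $C$.

Finally, $B$ has degree $2J$ and is bounded by $(2J+1)/\ell$. So \eqref{poly} gives $|B^{(i)}|\leq i!\,\ell^{-i-1}36^J(2J+1)$ and $\sup|K_J'|\leq\ell^{-1}36^J\sup|K_J|$. Together with $c_0\geq1/2$, these bounds prove \eqref{Ksize}.
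\end{proof}

We turn to the stochastic error. Let $\bar a=\max(1,\alpha_1+w(1))$, so that $0\leq a\leq\bar a$. For $x\in[x_k,x_{k+1}]$ define the cumulative hazard in the window and its Nelson--Aalen estimator,
\[
\Lambda_k(x)=\int_{v_k}^{\log\log x}a(v)e^vdv,\qquad\widehat\Lambda_k(x)=\sum_{i:\ x_k<Z_i\leq x}\frac{\delta_i}{R(Z_i)}.
\]
Note that $\Lambda_k\leq2\bar at_k$. Put $\pi_k=P_Z(x_{k+1})$ and
\[
\Delta_k=\frac1{t_k}\sup_{x_k\leq x\leq x_{k+1}}|\widehat\Lambda_k(x)-\Lambda_k(x)|.
\]
The next lemma holds for all sample sizes at once, so it will also give the almost sure result.

\begin{lemma}
Suppose A1--A3. For every $k\geq0$ and every integer $m\geq16$ there is an event $E_{k,m}$ of probability at least $1-Ce^{-c\sqrt m}$ on which, for all $n$:

(i) if $n\pi_k\geq m$, then $R_k\geq n\pi_k/4$;

(ii) if $R_k\geq2m$, then $\Delta_k\leq CR_k^{-1/4}$.
\label{L_noise}
\end{lemma}
\begin{proof}
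If $\pi_k=0$, then almost surely $R_k=0$ for all $n$, and there is nothing to prove. Otherwise put
\[
S_n(x)=\sum_{l=1}^n\frac{\delta_l\mathbf 1_{x_k<Z_l\leq x}}{P_Z(Z_l)},\qquad n_i=\lceil i/\pi_k\rceil,\qquad\eta_i=i^{-1/4}.
\]
Then $\mathbf ES_n(x)=n\Lambda_k(x)$ and $i\leq n_i\pi_k<i+1$. Let $E_{k,m}$ be the event that for all $i\geq m$, at sample size $n=n_i$,
\begin{equation}
\Big|\frac{R(x)}{nP_Z(x)}-1\Big|\leq\eta_i,\qquad\Big|\frac{S_n(x)}n-\Lambda_k(x)\Big|\leq\eta_it_k\qquad\text{on }[x_k,x_{k+1}].
\label{good}
\end{equation}

The process $R(x)/P_Z(x)$ is a martingale in $x$. By Doob's inequality and the binomial Chernoff bound, as in \cite{Wellner}, the first condition fails for a given $i$ with probability at most $2e^{-i\eta_i^2/3}$.

For the second condition, divide the window into at most $C/\eta_i$ pieces on each of which $\Lambda_k$ increases by at most $\eta_it_k/2$. By monotonicity it suffices to bound the deviation by $\eta_it_k/2$ at the division points. The summands of $S_n(x)$ lie in $[0,1/\pi_k]$ and have variance at most $2\bar at_k/\pi_k$. Since $t_k\geq1$, Bernstein's inequality bounds the failure probability at each point by $2e^{-ci\eta_i^2}$. Summing over the points and over $i\geq m$ gives the stated probability.

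Now work on $E_{k,m}$. If $n\pi_k\geq m$, put $i=\lfloor n\pi_k\rfloor$. Then $n_i\leq n\leq n_{i+1}$, $\eta_i\leq1/2$ and $n_{i+1}/n_i\leq1+2/i\leq9/8$. Both $R(x)$ and $S_n(x)$ are nondecreasing in $n$. Hence $1/4\leq R(x)/(nP_Z(x))\leq2$ on the window, which gives (i), and \eqref{good} holds at $n$ with $C\eta_i$ in place of $\eta_i$. Since $d\widehat\Lambda_k=(P_Z/R)\,dS_n$, we get
\[
|\widehat\Lambda_k-S_n/n|\leq C\eta_iS_n/n\leq C\eta_it_k.
\]
Therefore $\Delta_k\leq C\eta_i\leq CR_k^{-1/4}$, where we used $R_k\leq2(i+1)$.

If instead $n\pi_k<m$, then $n\leq n_m$ and $R_k\leq\frac32(m+1)<2m$. This proves (ii).
\end{proof}

For an integer $m\geq16$ put $r_k=\max(m,\lfloor e^{\sqrt{t_k}}/2\rfloor)$ and $E_m=\bigcap_kE_{k,r_k}$. Because $t_k$ grows geometrically,
\begin{equation}
\Prob(E_m^c)\leq C\sum_ke^{-c\sqrt{r_k}}\leq Ce^{-c\sqrt m/2}.
\label{Em}
\end{equation}

\begin{lemma}
Suppose A1--A4. There are constants $c_*>0$ and $H_*$ such that, whenever $H_n\geq H_*$, the integer $m(n)=\lfloor\frac12\exp(c_*H_n^{1/(2+b)})\rfloor$ is at least $16$ and
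\begin{equation}
|\widehat\gamma_n-\gamma|\leq Cw(H_n)\quad\text{on }E_{m(n)}.
\end{equation}
\label{L_main}
\end{lemma}
\begin{proof}
We choose $c_*$ small and then $H_*$ large. No other constant below depends on these choices.

\emph{Step 1: some window is good.} Choose $x=e^t$ in \eqref{horizon} such that $q=\log(nP_Y(x)/x)\geq0$ satisfies $te^{V(q)}\geq H_n/2$. By \eqref{Vreg} and $t\geq1$,
\begin{equation}
H_n\leq C(t+q)^{1+b}.
\label{tq}
\end{equation}
Let $k\geq0$ be the largest index with $t_{k+1}\leq\max(t_1,t/(2\bar a))$. Then $x_{k+1}\leq x$, $t_k\geq ct$, and $P_X(x_{k+1})\geq p_0e^{-\bar at_{k+1}}\geq ce^{-t/2}$. Consequently
\[
n\pi_k\geq c\,nP_Y(x)e^{-t/2}=ce^{q+t/2}.
\]
By \eqref{tq}, for small $c_*$ and large $H_*$ we have
\[
n\pi_k\geq4e^{(t+q)/4},\qquad m(n)\leq e^{(t+q)/4},\qquad\sqrt{t_k}\leq(t+q)/4.
\]
In particular $n\pi_k\geq r_k$. On $E_{m(n)}$, lemma \ref{L_noise}(i) gives $\log R_k\geq(t+q)/4$. So window $k$ is admissible and $1+J_k\geq(1+q)/(32C_1)$. By \eqref{Vreg}, $V(J_k)\geq V(q)-C$, and hence $\widehat H_k\geq cH_n$.

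\emph{Step 2: the selected window has many observations at risk.} From now on let $k=\widehat k$. By step 1, \eqref{Vreg} and admissibility,
\[
cH_n\leq\widehat H_k\leq Ct_k(1+\log R_k)^b\leq C(\log R_k)^{2+b}.
\]
If $c_*$ is small, then $\log R_k\geq c_*H_n^{1/(2+b)}$. Together with admissibility this gives $R_k\geq2r_k$. Thus $\Delta_k\leq CR_k^{-1/4}$ by lemma \ref{L_noise}(ii).

\emph{Step 3: the error.} Write $K=K_{J_k}$, and regard $\Lambda_k$ and $\widehat\Lambda_k$ as functions of $v$. Since $K$ has integral one,
\[
\widehat\alpha_k-\alpha=\int_0^\ell K(r)\,\varepsilon(v_k+r)\,dr+\int_{(v_k,v_{k+1}]}K(v-v_k)e^{-v}\,d(\widehat\Lambda_k-\Lambda_k).
\]
By A2 and \eqref{wreg}, $|\varepsilon^{(j)}(v_k+r)|\leq w(\widehat H_k)M_je^{\kappa|r-V(J_k)|}$ for all $r\geq0$. So \eqref{Kbias} bounds the first term by $Cw(\widehat H_k)\leq Cw(H_n)$. Integration by parts and \eqref{Ksize} bound the second term by
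\[
2e^{C_1(J_k+1)}\Delta_k\leq CR_k^{-1/8}\leq C\exp\big(-c_*H_n^{1/(2+b)}/8\big).
\]
For large $H_*$ this is at most $w(1)H_n^{-\kappa}\leq w(H_n)$. Finally $|\widehat\gamma_n-\gamma|\leq|\widehat\alpha_k-\alpha|/\alpha_0^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in theorem \ref{T_Lp}]
We always have $|\widehat\gamma_n-\gamma|\leq1/\alpha_0$, which settles the case $H_n<H_*$. Otherwise lemma \ref{L_main} and \eqref{Em} give
\[
\|\widehat\gamma_n-\gamma\|_p\leq Cw(H_n)+Ce^{-c\sqrt{m(n)}/p}.
\]
The last term is at most a constant, depending also on $p$, times $w(1)H_n^{-\kappa}\leq w(H_n)$.
\end{proof}

\section{Almost sure convergence of the estimator\label{S_as}}
Under arbitrary censoring $H_n$ may grow very slowly, so the failure probabilities above need not be summable in $n$. We sum over $m$ instead.

\begin{proof}[Proof of \eqref{as_up} in theorem \ref{T_as}]
The events $E_m$ are defined on the whole sequence of observations and do not depend on $n$. By \eqref{Em} and the Borel--Cantelli lemma, almost surely $E_m$ occurs for all large $m$. Since $H_n\to\infty$, also $m(n)\to\infty$. Thus, almost surely, the conclusion of lemma \ref{L_main} holds for all large $n$.
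\end{proof}

\section{Lower bounds\label{S_low}}
The usual argument changes the tail only beyond the observed range. In a quasi-analytic class this is impossible, and we need a change that is instead extremely small on that range. To prove theorem \ref{T_adapt} at the same time, we work with two sequences $M$ and $M'$ satisfying A4, and constants may depend on both. Put
\[
\omega(r)=\sum_{j\geq1}\log_+(\mu_j|r|),\qquad W=\min(\omega,\omega'),\qquad V_W(q)=\frac2\pi\int_0^q\frac{W(r)}{r^2}dr,
\]
where $\omega'$ is the same function built from $M'$. At most $b|r|$ terms of $\omega(r)$ are nonzero. Hence $\omega$, $\omega'$ and $W$ are Lipschitz with constant $b$. They are also even, nondecreasing in $|r|$, and zero near $0$. Moreover
\begin{equation}
|r|^j\leq M_je^{\omega(r)}.
\label{omega}
\end{equation}
Let $H_n^W$ be defined by \eqref{horizon} with $V_W$ in place of $V$. We have $\int_0^q\log_+(\mu_jr)r^{-2}dr\leq\mu_j\mathbf 1_{\mu_jq>1}$. Therefore $V_W(q)\leq V(bq)\leq V(q)+C$, and
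\begin{equation}
H_n^W\leq CH_n.
\label{HW}
\end{equation}

\begin{lemma}
There are real functions $g_1,g_2$ on $\mathbb R$ such that
\begin{equation}
|g_1^{(j)}(v)|\leq CM_je^{-v_+^2/3},\qquad|g_2^{(j)}(v)|\leq CM_j'e^{-v_+^2/3},\qquad j\geq0,
\label{gder}
\end{equation}
where $v_+=\max(v,0)$ and each derivative exists and is continuous when its bound is finite. Their sum $g=g_1+g_2$ satisfies
\begin{equation}
|1-g(v)|\leq Ce^{-q}\qquad\text{whenever }q\geq0\text{ and }v\leq-V_W(q)-b-1.
\label{gsmall}
\end{equation}
\label{L_g}
\end{lemma}
\begin{proof}
For $z=\xi+\mathrm iy$ with $y>0$ put
\[
\Phi(z)=\frac{2\mathrm iz}\pi\int_0^\infty W(r)\Big(\frac1{r^2-z^2}-\frac1{r^2+1}\Big)dr.
\]
The bracket is $O(r^{-4})$, so $\Phi$ is analytic. It satisfies $\Phi(-\bar z)=\overline{\Phi(z)}$ and
\[
\Real\Phi(z)=-\frac y\pi\int_{\mathbb R}W(r)\Big(\frac1{(r-\xi)^2+y^2}-\frac1{r^2+1}\Big)dr.
\]
We claim that
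\begin{align}
\Real\Phi(\xi+\mathrm i)&\leq-W(\xi)+C\log(2+|\xi|),\label{Phi1}\\
\Real\Phi(\xi+\mathrm iy)&\leq y\,(V_W(y)+b),\qquad y\geq1.\label{Phi2}
\end{align}
By dominated convergence it suffices to prove these with $W$ truncated at an arbitrary level. Truncation preserves the properties of $W$ listed above and lets us integrate the two terms separately.

For \eqref{Phi1}, write
\[
\Real\Phi(\xi+\mathrm i)=-\frac1\pi\int_{\mathbb R}\frac{W(\xi+r)-W(r)}{1+r^2}dr.
\]
The Lipschitz property and $W(0)=0$ give $W(\xi+r)-W(r)\geq W(\xi)-2b\min(|r|,|\xi|)$, and \eqref{Phi1} follows.

For \eqref{Phi2}, note that the Poisson integral of an even function that is nondecreasing in $|r|$ is smallest at $\xi=0$. Hence
\[
\Real\Phi(\xi+\mathrm iy)\leq\frac{2y}\pi\int_0^\infty W(r)\Big(\frac1{r^2+1}-\frac1{r^2+y^2}\Big)dr\leq yV_W(y)+\frac{2y}\pi\int_y^\infty\frac{by^2}{r^3}dr,
\]
which proves \eqref{Phi2}.

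Choose an integer $N$ that exceeds the constant in \eqref{Phi1} by at least $2$, and define
\[
\psi(v)=\int_{\Imag z=1}\frac{e^{\Phi(z)-\mathrm izv}}{(1-\mathrm iz)^N}\,dz.
\]
Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the integral over the points with $W(\xi)=\omega(\xi)$ and $\psi_2$ is the integral over the rest. Both are real, by symmetry. On the line of integration $\omega(|z|)\leq\omega(\xi)+b$, and likewise for $\omega'$. So \eqref{omega} and \eqref{Phi1} give
\begin{equation}
|\psi_1^{(j)}(v)|\leq CM_je^v,\qquad|\psi_2^{(j)}(v)|\leq CM_j'e^v.
\label{psider}
\end{equation}
By \eqref{Phi2}, the contour defining $\psi$ can be moved to $\Imag z=q$ for any $q\geq1$. This gives
\begin{equation}
|\psi(v)|\leq C\exp\big(q\,(v+V_W(q)+b)\big).
\label{psismall}
\end{equation}

The bounded function $e^{-v}\psi(v)$ is the Fourier transform of a nonzero integrable function, so its convolution with a Gaussian is not identically zero. Hence there is a real $U_0$ such that $\phi(v)=e^{-(v-U_0)^2}$ satisfies $I=\int_{\mathbb R}\psi\phi\neq0$. Put
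\[
g_i(v)=\frac1I\int_v^\infty\psi_i(r)\phi(r)\,dr,\qquad i=1,2.
\]
Lemma \ref{L_prod} and \eqref{psider} give $|(\psi_1\phi)^{(j)}(v)|\leq CM_je^{-v^2/3}$, and similarly for $\psi_2$. Since $M_{j-1}\leq bM_j$ and $M'_{j-1}\leq bM'_j$, this implies \eqref{gder}. Finally $1-g(v)=I^{-1}\int_{-\infty}^v\psi\phi$, so \eqref{psismall} gives \eqref{gsmall} for $q\geq1$. For $q<1$ it holds because $g$ is bounded.
\end{proof}

A continuous function $a:[v_0,\infty)\to[\alpha_0,\alpha_1]$ is the local index of a unique distribution with $P_X(x_0)=1$. Let $\mathbb P_a^n$ be the resulting law of $n$ censored observations.

\begin{lemma}
Suppose A1. There are constants $C_2>0$ and $\lambda_0>0$ with the following property. Let $n\geq x_1/p_1$, $\tau\geq\log H_n^W+C_2$ and $0\leq\lambda\leq\lambda_0$. If two such functions $a$ and $\widetilde a$ satisfy $|a(v)-\widetilde a(v)|\leq\lambda|1-g(v-\tau)|$, then the total variation distance between $\mathbb P_a^n$ and $\mathbb P_{\widetilde a}^n$ is at most $1/2$.
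\label{L_KL}
\end{lemma}
\begin{proof}
With $a$ and $\widetilde a$ evaluated at $v=\log t$, the Kullback--Leibler divergence is
\begin{equation}
\begin{aligned}
&n\int_{t_0}^\infty P_Z(e^t)\Big(a\log\frac a{\widetilde a}-a+\widetilde a\Big)dt\\
&\qquad\leq C\lambda^2\int_{t_0}^\infty nP_Y(e^t)e^{-\alpha_0t}\,|1-g(\log t-\tau)|^2dt.
\end{aligned}
\label{KL}
\end{equation}
Let $\nu=\min(1,\alpha_0/2)$ and $C_2=b+1-\log\nu$. Given $t\geq t_0$, put
\[
t'=\max(t_1,\nu t),\qquad q=\log_+\big(nP_Y(e^{t'})e^{-t'}\big).
\]
Then $nP_Y(e^t)e^{-\nu t}\leq Ce^q$. If $t'=\nu t$ this follows from monotonicity of $P_Y$, and if $t'=t_1$ it follows from $P_Y(x_1)\geq p_1$.

If $q>0$, the definition of $H_n^W$ gives $t'e^{V_W(q)}\leq H_n^W$. Since $t\leq t'/\nu$, we get $\log t-\tau\leq-V_W(q)-b-1$, and \eqref{gsmall} yields $|1-g(\log t-\tau)|\leq Ce^{-q}$. If $q=0$, the same bound holds because $g$ is bounded.

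Thus \eqref{KL} is at most $C\lambda^2\int_0^\infty e^{-\alpha_0t/2}dt$. For small $\lambda_0$ this is at most $1/2$, and Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in theorem \ref{T_Lp}]
Put $\alpha_*=(\alpha_0+\alpha_1)/2$, $\tau=\log H_n^W+C_2$ and $\lambda=c'w(e^\tau)$, with a small constant $c'>0$. Consider
\[
a(v)=\alpha_*+\lambda g_1(v-\tau),\qquad\widetilde a(v)=\alpha_*+\lambda-\lambda g_2(v-\tau).
\]
Monotonicity of $w$ and \eqref{wreg} give $w(e^\tau)e^{-(v-\tau)_+^2/3}\leq Cw(e^v)$ for $v\geq v_0$. So by \eqref{gder}, for small $c'$, both functions take values in $[\alpha_0,\alpha_1]$, the first defines a member of $\mathcal F(M,w)$, and the second a member of $\mathcal F(M',w)$.

Their limits are $\alpha_*$ and $\alpha_*+\lambda$, so the two values of $\gamma$ differ by at least $\lambda/\alpha_1^2$. Their difference is $\lambda(1-g(v-\tau))$, so lemma \ref{L_KL} applies. For any estimator, the two probabilities of an error of at least $\lambda/(2\alpha_1^2)$ therefore add up to at least $1/2$. Hence
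\begin{equation}
\mathcal R_{n,p}\big(\mathcal F(M,w)\cup\mathcal F(M',w)\big)\geq c\,w(H_n^W).
\label{union}
\end{equation}
Now take $M'=M$ and use \eqref{HW} and \eqref{wreg}.
\end{proof}

When $w(t)=At^{-\kappa}$, inequality \eqref{omega} allows us to add the same small positive multiple of $e^{-\kappa v}$ to both local indices. The lower bound therefore also holds over those members of the class for which $xL'(x)/L(x)$ is asymptotic to a nonzero multiple of $\log^{-\kappa}x$. These satisfy the usual second order condition with parameter zero.

\begin{proof}[Proof of \eqref{as_low} in theorem \ref{T_as}]
Take $M'=M$. By \eqref{HW} there is $C_3\geq0$ such that lemma \ref{L_KL} applies with $\tau=\log H_n+C_3$. Choose $n_1<n_2<\dots$ so that $\tau_k=\log H_{n_k}+C_3$ satisfies $\tau_{k+1}\geq\tau_k+1$ and $w(e^{\tau_{k+1}})\leq w(e^{\tau_k})/2$. Put $\lambda_k=c'w(e^{\tau_k})$ and, for $\sigma\in\{0,1\}^{\mathbb N}$,
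\[
a_\sigma(v)=\alpha_*+\sum_k\sigma_k\lambda_k\big(1-g(v-\tau_k)\big).
\]
Then $a_\sigma$ is the sum of the constant $\alpha_*+\sum_k\sigma_k\lambda_k$ and the function $\varepsilon_\sigma(v)=-\sum_k\sigma_k\lambda_kg(v-\tau_k)$. We have $\sum_{\tau_k\geq v}w(e^{\tau_k})\leq2w(e^v)$, and
\[
\sum_{\tau_k<v}w(e^{\tau_k})e^{-(v-\tau_k)^2/3}\leq w(e^v)\sum_{\tau_k<v}e^{\kappa(v-\tau_k)-(v-\tau_k)^2/3}\leq Cw(e^v).
\]
By \eqref{gder}, for small $c'$ every $a_\sigma$ takes values in $[\alpha_0,\alpha_1]$ and defines a member of $\mathcal F(M,w)$.

Changing $\sigma_k$ alone changes $\gamma$ by at least $\lambda_k/\alpha_1^2$. By lemma \ref{L_KL} it changes the law of $n_k$ observations by at most $1/2$ in total variation. Let the $\sigma_k$ be independent fair bits. Then for each $k$, the average over $\sigma$ of
\[
\Prob_\sigma\big(|\widetilde\gamma_{n_k}-\gamma|\geq\lambda_k/(2\alpha_1^2)\big)
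\]
is at least $1/4$. By the reverse Fatou lemma, there is a $\sigma$ for which the upper limit of these probabilities is at least $1/4$. Since $\lambda_k\geq cw(H_{n_k})$, this proves \eqref{as_low}.
\end{proof}

\begin{proof}[Proof of theorem \ref{T_adapt}]
Let $N_k=2^{k^2}$ for $k\geq0$. Let $1/\mu_j$ be the smallest $N_k\geq j$ with $k$ even, and $1/\mu_j'$ the smallest $N_k\geq j$ with $k$ odd. Both sequences are nonincreasing and satisfy A4 with $b=1$. For $k\geq2$, the block $N_{k-2}<j\leq N_k$ contributes at least $1/2$ to the series belonging to the parity of $k$. So both series diverge.

Let $k\geq2$ and $N_{k-1}\leq r\leq N_k$. In the sequence belonging to the parity of $k$, at most $N_{k-2}$ terms exceed $1/r$, and each is at most $1$. Hence $W(r)\leq N_{k-2}\log r$, and
\[
\int_{N_{k-1}}^{N_k}\frac{W(r)}{r^2}dr\leq\frac{N_{k-2}(1+\log N_{k-1})}{N_{k-1}}\leq(1+k^2)\,2^{3-2k}.
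\]
This is summable, so $V_W$ is bounded. Therefore $H_n^W$ is at most a constant times the horizon of $M^0$. The lower bound now follows from \eqref{union} and theorem \ref{T_Lp} applied to $M^0$. The upper bound holds because both classes are contained in $\mathcal F(M^0,w)$. The last sentence of the theorem follows from theorem \ref{T_DC}, which is proved next.
\end{proof}

\section{Explicit rates and examples\label{S_ex}}
\begin{proof}[Proof of theorem \ref{T_DC}]
Suppose first that A4 holds. In \eqref{horizon} we always have $x\leq n$, and the argument of $V$ is at most $\log n$. In case (i), the point $x=n^{1/(2+2\beta)}$ satisfies $nP_Y(x)/x\geq\sqrt n$ for large $n$. By \eqref{Vreg},
\[
H_n\asymp(\log n)\,e^{V(\log n)}.
\]
In case (ii), $x$ stays bounded in \eqref{horizon}, and the choice $x=x_1$ gives $H_n\asymp e^{V(\log n)}$. Theorem \ref{T_Lp} now yields both rate formulas.

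Next drop A4. If $\sum_j\mu_j<\infty$, then $j\mu_j\leq\sum_i\mu_i$. So A4 holds anyway, and the exponential factor in \eqref{mainrate} is bounded away from zero.

If $\sum_j\mu_j=\infty$, put $\mu_j^*=\min(\mu_j,1/j)$. The corresponding sequence $M^*$ satisfies A4, and $\mathcal F(M,w)\subset\mathcal F(M^*,w)$. By Cauchy's condensation test, $\sum_k2^k\mu_{2^k}=\infty$. Hence $\sum_k\min(2^k\mu_{2^k},1)=\infty$, and so $\sum_j\mu_j^*=\infty$. The exponential factor for $M^*$ thus tends to zero, which proves both equivalences.
\end{proof}

Exponential censoring, $P_Y(x)=e^{-x}$, lies between the two cases. Here $x\leq\log n$ in \eqref{horizon}, and the choice $x=\frac12\log n$ gives $H_n\asymp(\log\log n)e^{V(\log n)}$. Table \ref{Tab_rate} lists some horizons.

\begin{table}[ht]
\centering
\small
\caption{Order of $H_n$ for three kinds of censoring, with $d=2\theta/\pi$. For $w(t)=At^{-\kappa}$ the minimax risk has order $H_n^{-\kappa}$.}
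\label{Tab_rate}
\begin{tabular}{llll}
\hline\hline
$\mu_j$ & Heavy tailed or none & Exponential & Bounded\\
\hline
summable & $\log n$ & $\log\log n$ & $1$\\
$\theta/(j\log(ej))$ & $(\log n)(\log\log n)^d$ & $(\log\log n)^{1+d}$ & $(\log\log n)^d$\\
$\theta/j$ & $(\log n)^{1+d}$ & $(\log n)^d\log\log n$ & $(\log n)^d$\\
\hline\hline
\end{tabular}
\end{table}

The last row has a simple sufficient condition. Suppose that $xL'(x)/L(x)$, as a function of $t=\log x$, extends analytically to large $t$ with $|\arg t|\leq\theta$ and is $O(|t|^{-\kappa})$ there. Cauchy's estimate on circles of radius $\theta$ in the variable $v$ then gives A2 with $M_j=j!/\theta^j$ and $w(t)=At^{-\kappa}$, for large $x_0$ and $A$. We check this for the distribution used in the simulations of \cite{ZLPP}.

\begin{theorem}
Let $X$ have density proportional to $x^{-\alpha-1}\log^{\beta-1}x$ on $(1,\infty)$, where $\alpha,\beta>0$. For every $\theta\in[\pi/2,\pi)$ there are $x_0$ and $A$ such that A2 holds with $\mu_j=\theta/j$ and $w(t)=A/t$.
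\end{theorem}
\begin{proof}
The reciprocal of the local index at $t=\log x$ is
\[
\int_0^\infty(1+r/t)^{\beta-1}e^{-\alpha r}dr,
\]
which is analytic for $|\arg t|<\pi$. If $|\arg t|\leq\theta$ and $|t|\geq1$, then $\sin\theta\leq|1+r/t|\leq1+r$. Integrating the derivative in $r$ shows that $|(1+r/t)^{\beta-1}-1|$ is at most $(1+r)^{\beta+1}/|t|$ times a constant depending on $\beta$ and $\theta$. So the integral equals $1/\alpha+O(1/|t|)$. For large $|t|$ in the sector, its reciprocal is analytic and equals $\alpha+O(1/|t|)$. The sufficient condition above applies with $\kappa=1$.
\end{proof}

For log gamma data under heavy tailed censoring, the estimator of definition \ref{D_est}, with this $M$ and $x_0$ and with $\alpha_0\leq\alpha$, therefore has error $O((\log n)^{-1-2\theta/\pi})$ in every $L_p$ and almost surely. Every exponent below $3$ is reached, compared with the exponent $1$ in \cite{ZLPP}. This is only an upper bound for this particular family, since the estimator makes no use of its parametric form.

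\section{Conclusion\label{S_con}}
For the classes defined by A2 and A3 with $w(t)=At^{-\kappa}$, one series decides two questions. Divergence of $\sum_jM_{j-1}/M_j$ is necessary and sufficient for improving the rate $\log^{-\kappa}n$ under heavy tailed censoring. It is also necessary and sufficient for uniformly consistent estimation under bounded censoring that satisfies A1. Under A1 and A4 the minimax risk has order $w(H_n)$, and one kernel estimator attains it for all $w$ and all such censoring distributions. No estimator does so for all sequences $M$.

We have not determined the exact order when $j\mu_j$ is unbounded, nor the sharp multiplicative constants. The constants in our proofs are large, and we make no claim about performance at moderate sample sizes.

\end{document}
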